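# Plug-and-Play Priors Converge Linearly to an Exactly Predictable Error in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Asif, Wohlberg and Kamilov bounded the error of the plug-and-play proximal gradient method (PnP-PGM) by a geometrically decaying term plus an error floor, assuming a restricted eigenvalue condition over the range of the denoiser. We show that their assumptions require at least as many measurements as unknowns, and we prove a sharp version of their theorem for compressive measurements. The eigenvalue condition is needed only where the denoiser fails to contract. For averaged denoisers and rotationally invariant measurements, this weaker condition follows from the nondegeneracy of two scalar equations. PnP-PGM then converges from every initialization at a dimension-free linear rate, after a burn-in that cannot be avoided. Its error floor is determined from above and below: it is the error of the same method on a Gaussian denoising problem. The denoiser need not be linear, a projection, or a proximal operator.

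## 1 Introduction

A linear inverse problem asks for a signal $x^*\in\mathbb R^n$ given the data
$$y=Ax^*+e,$$
with measurement matrix $A\in\mathbb R^{m\times n}$ and noise $e\in\mathbb R^m$. In compressed sensing $m<n$, so recovery depends on a prior. Plug-and-play priors (PnP) [2] and regularization by denoising (RED) [3] supply the prior through a denoiser, usually a trained network.

Liu et al. [1] began the recovery analysis of these methods by adapting the set-restricted eigenvalue condition (S-REC) of Bora et al. [4]. Later work obtained guarantees for denoisers with additional structure, such as linear filters and projections onto a model set [5–9]. All these results are upper bounds. They leave two questions open for a general denoiser: why does PnP converge quickly when $A$ has a large kernel, and what error does it reach?

We answer both for averaged denoisers and rotationally invariant $A$, a class that includes Gaussian matrices. Under a nondegeneracy condition, Theorem 2 gives, with exponentially high probability,
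$$\Big|\,\|x^t-x^*\|-r\,\Big|\le C\,(c^{\,t-t_0}+\varepsilon)\,(r+\|e\|)\qquad\text{for all }x^0\text{ and all }t\ge t_0 .$$
The rate $c<1$ does not depend on the dimension, $\varepsilon>0$ is arbitrary, and $t_0$ is a burn-in time. The number $r$ is computed from a denoising problem and the spectrum of $A$. To our knowledge, this is the first theorem that gives the exact error of PnP-PGM, or a dimension-free rate with $m<n$, for general averaged denoisers.

The proofs are in the Supplement.

## 2 Background

**PnP and RED.** Let $g(x)=\frac12\|y-Ax\|^2$, let $\mathsf D:\mathbb R^n\to\mathbb R^n$ be a denoiser, and let $\mathsf R=\mathsf I-\mathsf D$ be its residual. PnP-PGM with step size $\gamma$ is
$$z^t=x^{t-1}-\gamma\nabla g(x^{t-1}),\qquad x^t=\mathsf D(z^t). \tag{1}$$
RED with parameter $\tau>0$ seeks a zero of $\nabla g+\tau\mathsf R$.

**The theorem of Liu et al.** Suppose that $\mathsf R$ is $\alpha$-Lipschitz and bounded by $\delta$, and that
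$$\|A(x-z)\|^2\ge\mu\|x-z\|^2\qquad\text{for all }x,z\in\mathsf{Im}(\mathsf D). \tag{2}$$
Let $\lambda=\|A\|^2$ and suppose $c=(1+\alpha)\max\{|1-\gamma\mu|,|1-\gamma\lambda|\}<1$. Theorem 2 of [1] gives
$$\|x^t-x^*\|\le c^t\|x^0-x^*\|+\frac{\varepsilon}{1-c}, \tag{3}$$
where $\varepsilon=(1+c)\big[(1+2\sqrt{\lambda/\mu})\operatorname{dist}(x^*,\mathsf{Zer}(\mathsf R))+2\|e\|/\sqrt\mu+\delta(1+1/\alpha)\big]$.

**Later recovery guarantees.** Gavaskar et al. [5] treat linear denoisers of rank at most $m$. Traonmilin et al. [6] prove linear convergence for generalized projections onto a set on which $A$ is a restricted isometry. This was extended to approximate projections [7] and to diffusion priors [8]. Wolf et al. [9] treat MMSE denoisers and their network approximations, assuming injectivity on a tangent cone of the convex hull of the prior's support. For convex constraints and decomposable penalties, linear rates up to statistical precision go back to [10, 11]. These hypotheses are not nested with ours, since several of the papers allow expansive denoisers. Our result needs no model set and identifies the error itself.

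**Exact errors.** Exact high-dimensional errors are known for minimizers of convex objectives [12–15], but a general PnP iteration has no objective. State evolution describes approximate message passing (AMP) with Lipschitz denoisers for a fixed number of steps [16–18]. Equations (5) below are the fixed-point equations of vector AMP [16, 17], written in our notation. Our contribution is that they govern the unmodified iteration (1), at all late times and from all starting points.

**Ideas used from other work.** Bayati and Montanari [12] combined an AMP construction with an eigenvalue bound to analyze the Lasso, and we follow that outline. The conditioning technique is Bolthausen's [19], and adding small noise to keep it nondegenerate follows [18]. Celentano [20] applied a Gaussian comparison inequality conditionally on AMP iterates. Oymak and Hassibi [21] related proximal denoising risk to Gaussian width. The main new step is Lemma 4, which proves the eigenvalue bound with no sparsity, smoothness or potential function.

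## 3 Recovery Analysis for PnP and RED

We first show what has to change in (2) and (3) when $m<n$. We then give a deterministic bound under a weaker S-REC, followed by the main theorem.

**Proposition 1.** *Let $\mathsf R$ be continuous and bounded by $\delta$.*

*(a) $\mathsf{Im}(\mathsf D)=\mathbb R^n$, so (2) forces $m\ge n$. Under the hypotheses of (3), that bound holds with $c$ replaced by $c/(1+\alpha)$ and $\varepsilon$ replaced by the smaller number $2\|e\|/\sqrt\lambda+\delta$.*

*(b) If $x^0-x^*\in\ker A$, then $\|x^t-x^*\|\ge\|x^0-x^*\|-t\delta$. Hence, for $m<n$, no bound of the form (3) holds for all $x^0$.*

Liu et al. remark that boundedness can be relaxed, but this leaves little room. If $\alpha<1$, then $\mathsf D$ is still onto, by Banach's fixed-point theorem. If $\alpha\ge1$, then $c<1$ requires $\mu>\lambda/3$.

From now on we scale the problem so that $\|A\|\le1$, and we take $0<\gamma<2$.

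**Assumption 1.** *There is $\beta\ge0$ such that, for all $x,z\in\mathbb R^n$,*
$$\|\mathsf D(x)-\mathsf D(z)\|^2+\beta\|\mathsf R(x)-\mathsf R(z)\|^2\le\|x-z\|^2 .$$

For $\beta=0$ this says that $\mathsf D$ is nonexpansive. For $\beta>0$ it says that $\mathsf D$ is averaged, a standard hypothesis in the convergence theory of PnP [22]. Convex proximal operators satisfy it with $\beta=1$, as does the average of the identity and any nonexpansive network.

**Assumption 2 (local S-REC).** *Let $z^\circ\in\mathbb R^n$, $x^\circ=\mathsf D(z^\circ)$, $\mu\in(0,1]$, $\eta\ge0$ and $\rho>0$. Put*
$$\mathcal X=\big\{\mathsf D(z):\ \|\mathsf D(z)-x^\circ\|\ge\|z-z^\circ\|-\mu\min(\|z-z^\circ\|,\rho)\big\}.$$
*Then $\|A(x-x^\circ)\|^2\ge\mu\|x-x^\circ\|^2$ for all $x\in\mathcal X$ with $\|x-x^\circ\|\ge\eta$.*

The set $\mathcal X\subseteq\mathsf{Im}(\mathsf D)$ contains only those outputs for which the denoiser made almost no progress toward $x^\circ$. Thus (2) implies Assumption 2 for every $z^\circ$ and $\rho$, with $\eta=0$.

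**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*
$$c=1-\tfrac12\gamma(2-\gamma)\mu,\qquad \varepsilon_0=\eta+\|\mathsf R(z^\circ)+\gamma\nabla g(x^\circ)\|.$$
*If $\varepsilon_0\le(1-c)\rho/2$, then for every $x^0$,*
$$\|x^t-x^\circ\|\le c^{\,t-t_0}\rho+\frac{\varepsilon_0}{1-c}\qquad\text{for all }t\ge t_0:=1+\Big\lceil\frac{2\|x^0-x^\circ\|}{(1-c)\rho}\Big\rceil .$$

Theorem 1 applies to any matrix. To get a sharp result from it, we need a reference point with known error at which $\varepsilon_0$ is negligible and Assumption 2 holds. We construct one for random measurements. A single number $\omega\in(0,1)$ will control all constants.

**Assumption 3.** *$A=A_0O$, where $O$ is a uniformly random orthogonal matrix and $A_0$, $x^*$, $e$, $\mathsf D$ are fixed. The matrix $A_0$ has rank $m\le(1-\omega)n$, and the nonzero eigenvalues $\lambda_1,\dots,\lambda_m$ of $A_0^TA_0$ lie in $[\omega,1]$.*

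The reference point comes from a denoising problem. For $\theta\in(0,1]$ and $v\in\mathbb R^n$, define $X(v)$ and $Z(v)$ by
$$X(v)=\mathsf D(Z(v)),\qquad Z(v)=X(v)-\gamma\theta\,\big(X(v)-x^*-v\big). \tag{4}$$
There is exactly one solution, because $|1-\gamma\theta|<1$. In words, $X(v)$ is the output of PnP-PGM with step size $\gamma\theta$ when it observes all of $x^*+v$. For $\nu>0$ and $v\sim\mathcal N(0,\nu^2I)$, let
$$r^2=\mathbb E\|X(v)-x^*\|^2,\qquad a=\frac{\mathbb E\langle v,X(v)\rangle}{n\nu^2},$$
$$Q=aA^TA+(1-a)\theta I,\qquad S=Q^{-1}(\theta I-A^TA).$$
We say that $(\theta,\nu)$ solves the *state equations* if $a<1$, which makes $Q$ invertible, and
$$\operatorname{tr}S=0,\qquad n\nu^2=\frac{\operatorname{tr}S^2}{n}\,(r^2-a^2n\nu^2)+\|Q^{-1}A^Te\|^2 . \tag{5}$$
These equations do not depend on $O$.

**Assumption 4.** *The state equations have a solution with $\theta\ge\omega$. In addition, either $\|e\|\ge\omega r$, or the empirical variance of $\lambda_1,\dots,\lambda_m$ is at least $\omega$.*

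The number $an$ is Stein's degrees of freedom of $X$. The first equation in (5) gives
$$\omega\,\frac{m-an}{n-an}\le\theta\le\frac{m-an}{n-an}$$
(see the proof of Lemma 2). A lower bound on $\theta$ therefore says that the number of measurements exceeds the degrees of freedom by a fixed fraction of $n$.

For a normalized i.i.d. Gaussian matrix with $m/n$ bounded away from $0$ and $1$, condition on $A_0$. By the Marchenko–Pastur law and the concentration of extreme singular values, the eigenvalue and variance conditions hold with high probability for a suitable $\omega$. In that case $e=0$ is allowed.

**Theorem 2.** *For every $\omega\in(0,1)$ there is $C\ge2$ with the following property. Let Assumptions 1, 3 and 4 hold, with $\beta\ge\omega$ and $\omega\le\gamma\le2-\omega$. Put $\rho=\nu\sqrt n$ and $c=1-1/C$. Then $\rho/C\le r+\|e\|\le C\rho$. For every $\varepsilon\in(0,1)$, one can couple $A$ with $v\sim\mathcal N(0,\nu^2I)$ so that the following hold with probability at least $1-Ce^{-n\varepsilon^5/C}$.*

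*(a) Assumption 2 holds at $z^\circ=Z(v)$, with $\mu=1/C$ and $\eta=\varepsilon\rho$.*

*(b) For every $x^0\in\mathbb R^n$ and every $e'\in\mathbb R^m$ with $\|e'\|\le\rho/C$, PnP-PGM run on the data $y+e'$ satisfies*
$$\Big|\,\|x^t-x^*\|-r\,\Big|\le(c^{\,t-t_0}+\varepsilon)\rho+C\|e'\| \tag{6}$$
*for all $t\ge t_0:=\lceil C(1+\|x^0-x^*\|/\rho)\rceil$. The same bound holds for $\|x^t-X(v)\|$.*

Compared with (3), the theorem holds for $m<n$, it proves the eigenvalue condition, and its floor $r$ is also a lower bound. It does not need $\mathsf R$ to be bounded or $x^*$ to be near a fixed point of $\mathsf D$. Both $x^0$ and $e'$ may be chosen adversarially after $A$ is drawn.

Accuracy $\varepsilon$ is reached in $O(1+\|x^0-x^*\|/\rho+\log(1/\varepsilon))$ iterations. By Proposition 1(b), a term linear in the initial distance is necessary. The requirement $\beta>0$ cannot simply be dropped either: for $\mathsf D=-\mathsf I$, the component of $x^t$ in $\ker A$ never decays.

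The theorem also applies to RED. If $\mathsf D$ is nonexpansive, then $(\mathsf I+\gamma\tau\mathsf R)^{-1}$ satisfies Assumption 1 with $\beta=1$, and the RED solutions are the fixed points of (1) with this operator as denoiser. When Assumptions 3 and 4 hold for it, starting at a solution and letting $t\to\infty$ in (6) gives the error of every RED solution.

Our last result shows that the state equations are solvable for a broad class of denoisers with clipped outputs.

**Theorem 3.** *Let Assumptions 1 and 3 hold with $e\ne0$. If $\mathsf D$ has bounded range and exactly one fixed point, then the state equations have a solution.*

Theorem 3 gives no lower bound on $\theta$. That value has to be obtained from (5), which requires only the denoising problem (4), $A_0$ and $e$.

## 4 An Example

Let $AA^T=I$ and $e\ne0$, and let $\mathsf D$ be the orthogonal projection onto a $k$-dimensional subspace containing $x^*$. Then $X(v)=x^*+\mathsf Dv$, $a=k/n$ and $r^2=k\nu^2$. For $k<m$, the equations (5) give
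$$\theta=\frac{m-k}{n-k},\qquad r^2=\frac{k(n-k)}{m(m-k)}\,\|e\|^2 .$$
Theorem 2 applies whenever $(m-k)/n$ and $(n-m)/n$ are bounded below. For $k>m$ the subspace meets $\ker A$, and the error of the fixed points is unbounded. So $\theta>0$ marks the true recovery threshold in this example.

For a general denoiser and $\gamma\theta\le1$, nonexpansiveness and (4) give
$$\gamma\theta\,\|X(v)-x^*\|\le\|\mathsf D(x^*+\gamma\theta v)-x^*\|.$$
Thus $r$ is at most $1/(\gamma\theta)$ times the root-mean-square error of $\mathsf D$ at noise level $\gamma\theta\nu$.

## 5 Conclusion and Future Work

For averaged denoisers, a restricted eigenvalue condition is needed only in the directions that the denoiser does not contract. Rotationally invariant measurements provide it when the state equations are nondegenerate. This gives a linear rate together with the exact error of PnP-PGM.

The result has limitations. It concerns a fixed signal and $m$ proportional to $n$, and it does not cover Fourier sampling or expansive denoisers. Assumption 4 excludes the case in which the noise vanishes and the rows of $A$ are also orthonormal; there our proof leaves one direction uncontrolled. We have not optimized the constants or the exponent of $\varepsilon$, and we report no experiments.

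# Supplementary Material

Section A proves Proposition 1 and Theorem 1. Sections B and C prove Theorems 2 and 3. Section D states the standard facts (F1)–(F5) used along the way.

## A Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** For any $x$, the map $z\mapsto x+\mathsf R(z)$ sends the closed ball of radius $\delta$ about $x$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $\mathsf D(z)=x$. So (2) means $A^TA\succeq\mu I$, which gives $m\ge n$ and $\|I-\gamma A^TA\|\le c/(1+\alpha)$. Now
$$x^t-x^*=(I-\gamma A^TA)(x^{t-1}-x^*)+\gamma A^Te-\mathsf R(z^t).$$
Taking norms and using $\gamma<2/\lambda$ proves (a). Projecting the same identity onto $\ker A$ proves (b). ∎

**Proof of Theorem 1.** Let $d_t=\|z^t-z^\circ\|$, so that $\|x^t-x^\circ\|\le d_t$. We have
$$z^{t+1}-z^\circ=(I-\gamma A^TA)(x^t-x^\circ)-\big(\mathsf R(z^\circ)+\gamma\nabla g(x^\circ)\big),$$
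and $\|(I-\gamma A^TA)h\|^2\le\|h\|^2-\gamma(2-\gamma)\|Ah\|^2$ for all $h$. We claim that, for $t\ge1$,
$$d_{t+1}\le d_t-(1-c)\min(d_t,\rho)+\varepsilon_0 .$$
There are three cases.

- If $x^t\notin\mathcal X$, the claim follows from the definition of $\mathcal X$ and $\mu\ge1-c$.
- If $\|x^t-x^\circ\|<\eta$, then $d_{t+1}\le\varepsilon_0$.
- Otherwise Assumption 2 gives $d_{t+1}\le\sqrt{1-\gamma(2-\gamma)\mu}\;d_t+\varepsilon_0\le cd_t+\varepsilon_0$.

Initially $d_1\le\|x^0-x^\circ\|+\rho$. While $d_t>\rho$, it decreases by at least $(1-c)\rho/2$ per step. Once $d_t\le\rho$, we have $d_{t+1}\le cd_t+\varepsilon_0\le\rho$. Hence $d_{t_0}\le\rho$, and the bound follows by iteration. ∎

## B Proof of Theorem 2

Divide $x^*$, $e$, $e'$ and the iterates by $\rho$, and replace $\mathsf D$ by $\mathsf D(\rho\,\cdot)/\rho$. We may thus assume $\rho=1$. A *standard vector* has law $\mathcal N(0,I/n)$. The constants $C$ and those in $O(\cdot)$ depend only on $\omega$.

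We may assume that $\varepsilon$ is below, and $n\varepsilon^5$ above, any given constant depending on $\omega$. An event is *likely* if it fails with probability at most $Ce^{-n\varepsilon^5/C}$. An intersection of $\varepsilon^{-O(1)}$ events is likely if each fails with probability at most $C\exp(-n\varepsilon^4/(C\log^4(1/\varepsilon)))$.

Let $P$ be the orthogonal projector onto the row space of $A$, and put
$$\kappa=\frac mn,\qquad s=\frac{\gamma\theta}2,\qquad \bar a=s+(1-s)a,\qquad \psi=\theta\Big(1-\frac\gamma2\Big),$$
$$\sigma^2=\frac{\operatorname{tr}S^2}{n},\qquad b=Q^{-1}A^Te,\qquad \xi=\|b\|,\qquad \Xi=1+(1-a)^2\sigma^2 .$$
The numbers $s$, $1-s$ and $\psi$ are at least $\omega^2/2$. Define
$$N(v)=\frac{X(v)+Z(v)}2-x^*,\qquad f(v)=X(v)-x^*-av=\frac{N(v)-\bar av}{1-s}.$$
For a standard vector $v$ we have $\mathbb E\|f(v)\|^2=r^2-a^2$. The definition of $a$ and (5) give
$$\mathbb E\langle f(v),v\rangle=0,\qquad \sigma^2\,\mathbb E\|f(v)\|^2+\xi^2=1. \tag{7}$$

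We now deduce the theorem from Lemmas 1–4 below. Lemma 2(a) compares $\rho$ with $r+\|e\|$. Take $v$ from Lemma 3, set $z^\circ=Z(v)$ and $x^\circ=X(v)$, and work on the likely events of Lemmas 3 and 4.

*Part (a).* Let $x=\mathsf D(z)\in\mathcal X$, with $z$ as in the definition of $\mathcal X$, and suppose $\|x-x^\circ\|\ge2\varepsilon$. Write $z=Z(v+\Delta v)$, and let $\Delta x,\Delta z,\Delta N$ be the corresponding increments of $X,Z,N$. Since $Z$ is Lipschitz,
$$\|\Delta z\|^2-\|\Delta x\|^2\le C\mu\|\Delta v\|\min(\|\Delta v\|,1).$$
By (8),
$$\|\Delta v\|-\|\Delta N\|\le C\mu\min(\|\Delta v\|,1),\qquad\|\Delta v-\Delta x\|\le C\sqrt\mu\,\|\Delta v\|.$$
If $\mu$ is a small enough constant, then $\|\Delta v\|\ge\|\Delta x\|/2\ge\varepsilon$, Lemma 4 applies to $\Delta v$, and
$$\|A\Delta x\|\ge\sqrt\omega\,\|P\Delta x\|\ge\sqrt\omega\,(\chi-C\sqrt\mu)\|\Delta v\|\ge\sqrt\mu\,\|\Delta x\|.$$

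*Part (b).* Since $x^\circ-x^*=f(v)+av$ and $\mathsf R(z^\circ)=-\gamma\theta(x^\circ-x^*-v)$,
$$\mathsf R(z^\circ)+\gamma\nabla g(x^\circ)=\gamma Q\big(v-Sf(v)-b\big).$$
This vector has norm $O(\varepsilon)$ by Lemma 3(i). Adding $e'$ to the data changes it by at most $2\|e'\|$. So Theorem 1 applies with $\varepsilon_0=O(\varepsilon+\|e'\|)$. By (F1) it is likely that $\big|\|x^\circ-x^*\|-r\big|\le\varepsilon$, and then $\|x^0-x^\circ\|\le\|x^0-x^*\|+C$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

### B.1 The denoising problem and the state equations

**Lemma 1.** *The map $Z$ is a bijection and $N$ is firmly nonexpansive. The maps $X$, $Z$ are $C$-Lipschitz. For any two inputs, the increments satisfy*
$$\big(\|\Delta v\|^2-\|\Delta N\|^2\big)+\|\Delta v-\Delta x\|^2\le C\big(\|\Delta z\|^2-\|\Delta x\|^2\big). \tag{8}$$

*Proof.* By (4), $z=Z(v)$ if and only if $v=\mathsf D(z)-x^*+\mathsf R(z)/(2s)$. So $Z$ is a bijection. With $\Delta R=\Delta z-\Delta x$ and $k=(1-s)/(2s)$,
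$$\Delta N=\tfrac12(\Delta x+\Delta z),\qquad\Delta v-\Delta N=k\,\Delta R,\qquad\Delta v-\Delta x=\Delta R/(2s).$$
Hence $2\langle\Delta N,\Delta v-\Delta N\rangle=k(\|\Delta z\|^2-\|\Delta x\|^2)\ge0$, which is firm nonexpansiveness. It follows that $\|\Delta N\|$ and $k\|\Delta R\|$ are at most $\|\Delta v\|$, which gives the Lipschitz bounds. Finally,
$$\|\Delta v\|^2-\|\Delta N\|^2=k(\|\Delta z\|^2-\|\Delta x\|^2)+k^2\|\Delta R\|^2,$$
and $\beta\|\Delta R\|^2\le\|\Delta z\|^2-\|\Delta x\|^2$ by Assumption 1. ∎

**Lemma 2.** *Let $v$ be a standard vector.*

*(a) The numbers $|a|$, $1/(1-a)$, $1/\kappa$, $1/\sigma$, $\|Q\|$, $\|Q^{-1}\|$ and $\|S\|$ are at most $C$. Also $1/C\le r+\|e\|\le C$.*

*(b) $\mathbb E\|\nabla N(v)\|_F^2\le\bar an$ and $\sigma^2\,\mathbb E\|\nabla f(v)\|_F^2\le(1-\psi)n$.*

*(c) $\kappa-\bar a\ge1/C$, $\ \kappa\Xi\ge1$, and $(1-\xi^2)/(\kappa\Xi)\le1-1/C$.*

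*Proof.* Firm nonexpansiveness gives $\|\nabla N\|_F^2\le\operatorname{tr}\nabla N$ almost everywhere, and $\mathbb E\operatorname{tr}\nabla N=\bar an$ by (F2). This proves the first bound in (b) and shows $\bar a\in[0,1]$, so $|a|\le C$. Since $1-\bar a=(1-s)(1-a)$,
$$\mathbb E\|\nabla f\|_F^2\le\frac{n\bar a(1-\bar a)}{(1-s)^2}=\frac{n\bar a(1-a)}{1-s}. \tag{9}$$

Let $q(l)=al+(1-a)\theta$. Then $q(0)>0$ and
$$(1-s)\,q(1)=\bar a(1-\theta)+\psi\in[\psi,1]. \tag{10}$$
So $q>0$ on $[0,1]$, and $l/q(l)$ is increasing, with derivative $q(0)/q(l)^2$.

We have $Q^{-1}A^TA=I-(1-a)S$, so $\operatorname{tr}S=0$ says that $\sum_{i\le m}\lambda_i/q(\lambda_i)=n$. Therefore $q(1)\le\kappa$ and $q(\omega)\ge\kappa\omega$. These are the bounds on $\theta$ stated after Assumption 4. The first gives $1-a\ge1-\kappa\ge\omega$ and
$$\kappa-\bar a\ge(1-a)(\theta-s)\ge\omega\psi .$$
The bounds on $1/\kappa$, $Q$, $Q^{-1}$ and $S$ follow.

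The eigenvalues of $S$ have mean zero and lie in $[-(1-\theta)/q(1),\,1/(1-a)]$. A mean-zero variable in $[-u,u']$ has variance at most $uu'$, so $\sigma^2\le(1-\theta)/((1-a)q(1))$. With (9) and (10),
$$\frac{\sigma^2\,\mathbb E\|\nabla f\|_F^2}{n}\le\frac{\bar a(1-\theta)}{\bar a(1-\theta)+\psi}\le1-\psi .$$

The $m$ numbers $\lambda_i/q(\lambda_i)$ have mean $1/\kappa$. Let $V$ be their empirical variance. Since $\Xi=\operatorname{tr}[(Q^{-1}A^TA)^2]/n$, we get $\kappa\Xi=1+\kappa^2V\ge1$. In particular $(1-a)^2\sigma^2\ge1/\kappa-1\ge\omega$, so $1/\sigma\le C$. Also $\|e\|/C\le\xi\le C\|e\|$.

Now (7) gives $r+\|e\|\le C$ and $1\le C(r^2+\|e\|^2)$. If $\|e\|\ge\omega r$, it follows that $\xi\ge1/C$. If the $\lambda_i$ have variance at least $\omega$, then $V\ge1/C$, because $l/q(l)$ has derivative at least $1/C$. Either alternative gives the last claim in (c). ∎

### B.2 A Gaussian approximate fixed point

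For a vector $d$, we write $d_U$, $d_G$, $d_W$ and $d_\perp$ for its projections onto the subspaces $W_U$, $W_G$, $W$ and $W^\perp$ of the next lemma.

**Lemma 3.** *For some $J=O(\log(1/\varepsilon))$, one can construct $O$ together with a $\sigma$-field $\mathcal F$ and the following $\mathcal F$-measurable objects:*

- *independent standard vectors $w_0,\dots,w_{2J}$, and a standard vector $v$ that is a deterministic linear combination of them;*
- *an orthogonal sum $W=W_U\oplus W_G$ of dimension $3J+1$, with $PW_U\subseteq W$.*

*The vector $b$ and the restriction of $O$ to $W$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrix $O$ is uniform subject to that restriction. With $F=\sigma f(v)$, the following are likely.*

*(i) $\|Sf(v)+b-v\|=O(\varepsilon)$.*

*(ii) Up to errors $O(\varepsilon)$: $\ \|v\|^2=1$, $\ \|F\|^2=\|v-b\|^2=1-\xi^2$, and $\langle v,F\rangle=\langle b,F\rangle=0$.*

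*(iii) $\sum_i\langle w_i,d\rangle^2=\|d_G\|^2+O(\varepsilon)$ for all unit vectors $d$. The compression of $P$ to $W_U$ is within $O(\varepsilon)$ of $\kappa I$ in operator norm.*

*Proof.* Take independent standard vectors $v_0$, $w_0,\dots,w_{2J}$, $w'_1,\dots,w'_J$ and $\zeta_1,\dots,\zeta_J$, and let them generate $\mathcal F$.

**Step 1: a Gaussian sequence.** For $j=1,\dots,J$ define recursively
$$F_j=\sqrt{1-\varepsilon^2}\,\sigma f(v_{j-1})+\varepsilon\zeta_j=\sum_{i=1}^jB_{ji}U_i,\qquad v_j=\sqrt{1-\varepsilon^2}\,\xi w_0+\sum_{i=1}^jB_{ji}w_i .$$
Here $U_1,U_2,\dots$ is the Gram–Schmidt orthonormalization of $F_1,F_2,\dots$ for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. The coefficients $B_{ji}$ are deterministic. By (7) and induction, each $v_j$ is a standard vector.

The $v_j$ are independent of the $\zeta_i$, so the Gram matrix $BB^T$ is at least $\varepsilon^2I$. Hence $U_j$ is a $C\sqrt J/\varepsilon$-Lipschitz function of the underlying Gaussian vectors. Among the $w_i$, it depends only on $w_0,\dots,w_{j-1}$. Each $w_i$ is a multiple of $v_l$ plus an independent centered vector, so (7) gives $\mathbb E\langle f(v_l),w_i\rangle=0$. Thus $\mathbb E\langle U_j,w_i\rangle=0$ for all $i,j$.

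Let $c_j=\mathbb E\langle v_j,v_{j-1}\rangle$, so that $c_1=0$. For $j\ge2$, (7) gives
$$c_j=(1-\varepsilon^2)\Big(1-\frac{\sigma^2}2\,\mathbb E\|f(v_{j-1})-f(v_{j-2})\|^2\Big).$$
By (F2) and Lemma 2(b), $1-c_j\le\varepsilon^2+(1-\psi)(1-c_{j-1})$. Choose $J=1+\lceil2\psi^{-1}\log(1/\varepsilon)\rceil$ and $v=v_{J-1}$. Then $1-c_J=O(\varepsilon^2)$, and it is likely that $\|v_J-v\|=O(\varepsilon)$.

**Step 2: the matrix.** Let $S_0,P_0,b_0$ be the values of $S,P,b$ for $O=I$. Write $b_0=\xi\hat b$ with $\|\hat b\|=1$. Apply Gram–Schmidt in $\mathbb R^n$ to each of the two lists
$$\begin{array}{lllllllll}
w_0,&U_1,&w_1,&\dots,&U_J,&w_J,&w_{J+1},&\dots,&w_{2J},\\[2pt]
\hat b,&w'_1,&S_0w'_1/\sigma,&\dots,&w'_J,&S_0w'_J/\sigma,&P_0p_1,&\dots,&P_0p_J,
\end{array}$$
where $p_j$ is the unit vector produced from $w'_j$. If an entry lies in the span of the unit vectors already produced, use an arbitrary unit vector orthogonal to them, chosen measurably from the past.

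Let $W$ be the span of the first orthonormal list. Let $O$ map this list to the second, and extend it to $W^\perp$ uniformly at random. At every position, one entry is determined by the past together with $v_0$ and the $\zeta_j$, and the other is a fresh Gaussian vector. By (F4), $O$ is uniformly distributed.

Let $W_U$ be spanned by the unit vectors produced from the $U_j$, and $W_G$ by those produced from the $w_i$. The last $J$ positions ensure that $PW_U\subseteq W$. Also $b=O^Tb_0=\xi w_0/\|w_0\|$.

**Step 3: estimates.** The first list is orthonormal for $\mathbb E\langle\cdot,\cdot\rangle$. So are the first $2J+1$ entries of the second list, because $\operatorname{tr}S_0=0$. Apply (F1) with $u=\varepsilon^2/(CJ^2)$. It is likely that all entries of the two corresponding Gram matrices in $\mathbb R^n$ are within $\varepsilon'=\varepsilon/(8J^{3/2})$ of those of the identity.

In that case each of these vectors has a projection of norm at most $\sqrt{8J}\,\varepsilon'$ onto its predecessors. Gram–Schmidt therefore moves it by at most $2\sqrt{8J}\,\varepsilon'+\varepsilon'\le\varepsilon/J$. Hence $\|OU_j-w'_j\|$ and $\|Ow_j-S_0w'_j/\sigma\|$ are at most $2\varepsilon/J$. Since $S=O^TS_0O$,
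$$\|SU_j/\sigma-w_j\|=O(\varepsilon/J),\qquad\|b-\xi w_0\|\le\varepsilon .$$
Sum the first estimate with weights $B_{Jj}\in[-1,1]$. This gives $\|SF_J/\sigma+b-v_J\|=O(\varepsilon)$. It is likely that $\|F_J-F\|=O(\varepsilon)$, and (i) follows.

Claim (ii) follows from (F1), (7) and the estimate on $b$. The first part of (iii) follows from the Gram–Schmidt bound. For the second part, (F1) makes it likely that $\langle w'_i,P_0w'_j\rangle=\kappa\mathbf 1_{i=j}+O(\varepsilon/J)$ for all $i,j$. The same then holds for $\langle p_i,P_0p_j\rangle$, and these are the entries of the compression. ∎

### B.3 The restricted eigenvalue bound

**Lemma 4.** *There is $\chi>0$, depending only on $\omega$, for which the following is likely. Every $\Delta\in\mathbb R^n$ with*
$$\|\Delta\|\ge\varepsilon,\qquad\|\Delta\|-\|N(v+\Delta)-N(v)\|\le\chi^2\min(\|\Delta\|,1) \tag{11}$$
*satisfies $\|P\Delta\|\ge\chi\|\Delta\|$.*

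*Proof.* We choose $\chi$ in Step 3 and assume $\varepsilon\le\chi^4$. The constants in the $O(\cdot)$ error terms below do not depend on $\chi$.

Since $N$ is nonexpansive, if $\Delta$ satisfies (11) and $\|\Delta\|>1$, then $\Delta/\|\Delta\|$ also satisfies (11). Let $\mathcal K$ be the set of directions $d=\Delta/\|\Delta\|$ of solutions of (11) with $\|\Delta\|\le1$. It is compact and determined by $v$. For a unit vector $d$, put
$$\varphi=\langle d,v\rangle,\qquad d_0=\varphi v+\langle d,F\rangle F .$$

**Step 1: directions in $\mathcal K$ correlate weakly with fresh noise.** Let $u$ be a standard vector independent of $v$. We claim that
$$\langle u,d\rangle\le\sqrt{\bar a}\,\|d-d_0\|+O(\chi)\qquad\text{for all }d\in\mathcal K, \tag{12}$$
except with probability $C\log(1/\varepsilon)\,e^{-n\chi^4\varepsilon^4/C}$.

For each power of two $h\in[\chi\varepsilon,2\chi]$, put
$$v'=\sqrt{1-h^2}\,v+hu,\qquad k=v'-v,\qquad Y=N(v')-N(v).$$
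By (F2) and Lemma 2(b), $\mathbb E\|Y\|^2\le\bar ah^2(1+h^2)$. The pair $(v,v')$ is exchangeable. So for any $C$-Lipschitz map $H$,
$$\mathbb E\langle Y,H(v)\rangle=-\tfrac12\,\mathbb E\langle Y,H(v')-H(v)\rangle=O(h^2).$$
We use this for the identity and for $\sigma f$. By (F1), outside an event of the stated probability, all these $h$ satisfy
$$\|Y\|\le\sqrt{\bar a}\,h+O(h^2),\qquad\langle Y,v\rangle=O(h^2),\qquad\langle Y,F\rangle=O(h^2),$$
and $\|u\|,\|v\|,\|F\|\le2$. In particular $\|k-hu\|=O(h^2)$.

Let $\Delta$ satisfy (11) with $\ell=\|\Delta\|\le1$, and choose $h\in[\chi\ell,2\chi\ell]$. Put $\Delta N=N(v+\Delta)-N(v)$. Firm nonexpansiveness and (11) give
$$\|\Delta-\Delta N\|^2\le\|\Delta\|^2-\|\Delta N\|^2\le2h^2 .$$
Nonexpansiveness between $v+\Delta$ and $v'$ gives $\|\Delta N-Y\|^2\le\|\Delta-k\|^2$. Expanding the squares,
$$\langle\Delta,k\rangle\le\langle\Delta N,Y\rangle+O(h^2)=\langle\Delta,Y\rangle+O(h^2).$$
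Divide by $h\ell$ and use $\langle d_0,Y\rangle=O(h^2)$. We get $\langle d,u\rangle\le\langle d-d_0,Y\rangle/h+O(\chi)$, which proves (12).

**Step 2: all independent noise directions at once.** Complete $v$ to an orthogonal transformation $(v,u_1,\dots,u_{2J})$ of $(w_0,\dots,w_{2J})$. Let $u_0$ be a standard vector independent of everything else.

Apply (12) to $\sum_{i=0}^{2J}t_iu_i$, for each $t$ in a $\chi$-net of the unit sphere of $\mathbb R^{2J+1}$. The net has at most $(3/\chi)^{2J+1}$ points, a fixed power of $1/\varepsilon$. So it is likely that $\sum_i\langle u_i,d\rangle^2\le\bar a\|d-d_0\|^2+O(\chi)$ on $\mathcal K$. By Lemma 3(iii), this reads
$$\langle u_0,d\rangle^2+\|d_G\|^2-\varphi^2\le\bar a\|d-d_0\|^2+O(\chi)\qquad\text{for all }d\in\mathcal K. \tag{13}$$

**Step 3: directions near the kernel.** On the likely event of Lemma 3, every unit vector $d$ with $\|Pd\|\le\chi$ satisfies
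$$\langle d,b\rangle=O(\chi),\qquad\langle d,F\rangle=(1-a)\sigma\varphi+O(\chi),\qquad\|d_G\|^2\ge\kappa\|d_W\|^2-O(\chi). \tag{14}$$
The first relation holds because $b$ lies in the row space of $A$. For the second, $S$ equals $I/(1-a)$ on $\ker A$, so $\|Sd-d/(1-a)\|=O(\chi)$. Now take the inner product of $d$ with the vector in Lemma 3(i).

For the third, recall that $Pd_U\in W$. By Lemma 3(iii), its component in $W_U$ is $\kappa d_U+O(\varepsilon)$, and $\|Pd_U\|^2=\kappa\|d_U\|^2+O(\varepsilon)$. Its component $p$ in $W_G$ therefore satisfies $\|p\|^2=\kappa(1-\kappa)\|d_U\|^2+O(\varepsilon)$. Since $|\langle d,Pd_U\rangle|\le\chi$,
$$\kappa\|d_U\|^2\le\|p\|\,\|d_G\|+O(\chi)\le\frac\kappa2\|d_U\|^2+\frac{1-\kappa}2\|d_G\|^2+O(\chi).$$
This rearranges to the third relation.

Let $\mathcal K'$ be the set of $d\in\mathcal K$ that satisfy (14), with the constants just obtained. It is compact and $\mathcal F$-measurable. For $d\in\mathcal K'$ we have $\varphi^2+\langle d,F\rangle^2=\Xi\varphi^2+O(\chi)$. Lemma 3(ii) and $\kappa\Xi\ge1$ then give
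$$\|d-d_0\|^2\le1-\Xi\varphi^2+O(\chi)\le1-\varphi^2/\kappa+O(\chi).$$
The Gram matrix of $v-b$ and $F$ is $(1-\xi^2)I+O(\varepsilon)$. So
$$\Xi\varphi^2=\langle d,v-b\rangle^2+\langle d,F\rangle^2+O(\chi)\le1-\xi^2+O(\chi).$$
By Lemma 2(c), $1-\varphi^2/\kappa\ge1/C-O(\chi)$. Insert these estimates and (14) into (13), and use $\|d_W\|^2=1-\|d_\perp\|^2$:
$$\kappa\|d_\perp\|^2-\langle u_0,d\rangle^2\ge(\kappa-\bar a)\Big(1-\frac{\varphi^2}\kappa\Big)-O(\chi)\ge c_*-O(\chi).$$
Here $c_*>0$ depends only on $\omega$. Choose $\chi<c_*/24$ so small that the right side is at least $c_*/2$. It is then likely that
$$\sqrt\kappa\,\|d_\perp\|-|\langle u_0,d\rangle|\ge c_*/4\qquad\text{for all }d\in\mathcal K'. \tag{15}$$

**Step 4: Gaussian comparison.** Condition on $\mathcal F$. The intersection of the row space of $A$ with $W^\perp$ is a uniformly random subspace of $W^\perp$, of dimension $m'\ge m-3J-1$. Represent it as the row space of $GP_{W^\perp}$, where $G\in\mathbb R^{m'\times n}$ has independent $\mathcal N(0,1/n)$ entries. Then $\|Gd_\perp\|\le\|G\|\,\|Pd\|$ for every $d$.

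Let $u'\sim\mathcal N(0,I_{m'}/n)$ be independent of $u_0$. It is likely that $\|u'\|\ge\sqrt\kappa-\varepsilon$ and $\|P_Wu_0\|\le\varepsilon$. By (15), it is likely that
$$\min_{d\in\mathcal K'}\big(\|u'\|\,\|d_\perp\|-\langle u_0,d_\perp\rangle\big)>c_*/8 .$$
Apply (F3) conditionally on $\mathcal F$ and take expectations. It is likely that $\|G\|\le3$ and $\|Gd_\perp\|\ge c_*/8$ on $\mathcal K'$, so that $\|Pd\|\ge c_*/24>\chi$ on $\mathcal K'$. By Step 3, any $d\in\mathcal K$ with $\|Pd\|\le\chi$ would belong to $\mathcal K'$. Hence there is no such $d$. ∎

## C Proof of Theorem 3

We return to the original scale. The quantities $a$ and $r$ are continuous in $(\theta,\nu)\in(0,1]\times(0,\infty)$, and $r$ is bounded. The proof that $N$ is firmly nonexpansive used only $\beta\ge0$. So $\bar a\in[0,1]$ for all $(\theta,\nu)$, which gives $a\le1$ and a uniform bound on $|a|$. For $l\in(0,1]$,
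$$(1-s)\,q(l)=\bar a\,l(1-s)+(1-\bar a)\,\theta(1-\gamma l/2)>0 .$$
Hence
$$\Psi(\theta,\nu)=\frac1n\sum_{i\le m}\frac{\lambda_i}{q(\lambda_i)}-1$$
is continuous. If $a=1$ or $\theta=1$, then $q(\lambda_i)\ge\lambda_i$ and $\Psi\le m/n-1<0$. At a zero of $\Psi$ we therefore have $a<1$ and $\operatorname{tr}S=0$.

Consider the second equation of (5) on the zero set of $\Psi$. Its right side is at least $\|A^Te\|^2/\|Q\|^2$, which is bounded below by a positive number. So it exceeds $n\nu^2$ at some small $\nu=\nu_0$.

As $\nu\to\infty$, we have $|a|\le r/(\nu\sqrt n)\to0$ uniformly in $\theta$. On the zero set, $\theta$ then stays away from $0$, since otherwise $q(\lambda_i)\to0$ and $\Psi\to\infty$. The right side thus stays bounded, and it is less than $n\nu^2$ at some $\nu=\nu_1>\nu_0$.

As $\theta\to0$ with $v$ bounded, every cluster point of $X(v)$ is a fixed point of $\mathsf D$. So $X(v)$ tends to the unique fixed point, and $a\to0$ uniformly for $\nu\in[\nu_0,\nu_1]$. Hence $\Psi(\theta_0,\cdot)>0$ on this interval for some small $\theta_0$.

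By (F5), the zero set of $\Psi$ in $[\theta_0,1]\times[\nu_0,\nu_1]$ contains a connected set that meets both $\nu=\nu_0$ and $\nu=\nu_1$. The difference of the two sides of the second equation is continuous on this set and changes sign, so it vanishes somewhere. ∎

## D Background Material

**(F1) Gaussian concentration** [23]. Let $Y$ be an $L$-Lipschitz vector-valued function of independent standard vectors. For $u\ge n^{-1/2}$,
$$\mathbb P\Big(\big|\|Y\|-(\mathbb E\|Y\|^2)^{1/2}\big|>2Lu\Big)\le2e^{-nu^2/2}.$$
Suppose $Y,Y'$ are two such functions with second moments $O(1)$, and $Lu=O(1)$. By polarization, $\langle Y,Y'\rangle=\mathbb E\langle Y,Y'\rangle+O(Lu)$ with probability at least $1-4e^{-nu^2/2}$.

**(F2) Gaussian identities.** Let $H:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Let $v,v'$ be jointly Gaussian standard vectors with cross-covariance $cI/n$. Then
$$\mathbb E\langle v,H(v)\rangle=\frac1n\,\mathbb E\operatorname{tr}\nabla H(v),\qquad\mathbb E\|H(v)-H(v')\|^2\le\frac{2(1-c)}n\,\mathbb E\|\nabla H(v)\|_F^2 .$$
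The first is Stein's identity. The second follows from the Hermite expansion and $1-c^k\le k(1-c)$.

**(F3) Gordon's inequality** [24], in the form given in [13]. Let $G\in\mathbb R^{m'\times n}$, $u\in\mathbb R^n$ and $u'\in\mathbb R^{m'}$ have independent $\mathcal N(0,1/n)$ entries. For compact $K\subset\mathbb R^n$ and $t\in\mathbb R$,
$$\mathbb P\Big(\min_{x\in K}\|Gx\|<t\Big)\le2\,\mathbb P\Big(\min_{x\in K}\big(\|u'\|\|x\|-\langle u,x\rangle\big)\le t\Big).$$
Also $\mathbb P(\|G\|>3)\le e^{-n/2}$ when $m'\le n$.

**(F4) Conditioning an orthogonal matrix** (see [16]). Condition a uniformly random orthogonal matrix $O$ on its restriction to a subspace $W$, revealed adaptively through images and preimages of vectors. Then $O$ is a uniformly random isometry from $W^\perp$ to $(OW)^\perp$. In particular, the image of the next unit vector in $W^\perp$, or the preimage of the next one in $(OW)^\perp$, is uniform on the corresponding sphere.

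**(F5) Connected zero sets** [25]. Let $\Psi$ be continuous on a rectangle, positive on one side and negative on the opposite side. Then its zero set contains a connected set that meets the other two sides.
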